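# The Optimal Cost of an Unbiased Locally Regularized Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally Regularized SGD (LRSGD) takes proximal steps, each computed approximately by an inner loop of random or constant length. We determine how many training examples any inner loop must read, in expectation, to reach a given bias and a given $L^q$ error, $1<q<\infty$. For Lipschitz, $\ell$-smooth losses, a penalty $\lambda\ge2\ell$, and errors in the nontrivial range, our worst-case upper and lower bounds match up to constants that depend only on $q$.

With the other parameters fixed, an exactly unbiased step on $n$ examples costs $\Theta(\log^2 n)$ reads if its variance must be bounded, and $\Theta(\sqrt n)$ reads if the step itself must be bounded. In the first case, the cost stays bounded in $n$ exactly when the modulus of continuity assumed for the Hessian satisfies Dini's condition. The lower bounds hold for convex losses in one dimension. They show that the squared logarithm in the bias-reduced estimator of Asi et al. is necessary, and that the bounded estimator they asked for does not exist.

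## 1 Introduction

Proximal steps are a standard way to make an iterative method better behaved (Rockafellar 1976). In learning they can rarely be computed exactly, since an exact step depends on the whole training set. One runs a stochastic inner loop instead, and the outer method inherits its errors.

Zhang et al. (2020) use such steps as a *local regularizer*, which they call unbiased because it leaves the training objective unchanged. They analyze two inner loops. LRSGD-R runs SGD for a geometrically distributed number of iterations. LRSGD-C runs it for a constant number $M$ of iterations and approximates the exact step at rate $M^{-1/2}$. Neither guarantee makes the computed step equal the exact step on average. Zero-mean errors can cancel across repetitions, while a systematic error cannot. We therefore ask: *how far can any inner loop reduce the bias of a locally regularized step, and at what cost?*

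Random lengths are known to help, through multilevel telescoping sums (Giles 2008; McLeish 2011; Rhee and Glynn 2015). Under higher-order smoothness, this gives exactly unbiased estimates of minimizers (Blanchet and Glynn 2015; Blanchet, Glynn, and Pei 2019). Without such smoothness, the best result we know is that of Asi et al. (2021). They obtain bias $b$ with $O(\log(1/b))$ variance and $O(\log(1/b))$ expected gradient evaluations. They also show that a variant with almost surely bounded error would give a nearly linear-time method for private nonsmooth optimization, and they leave its existence open.

On the negative side, nondifferentiable functionals generally have no unbiased estimator at a fixed sample size (Hirano and Porter 2012). For Bernoulli factories, whose output is one bit, the tail of the running time limits the smoothness of the function simulated (Nacu and Peres 2005; Holtz, Nazarov, and Peres 2011). Our bound for bounded steps is in this spirit. The sequential Cramér–Rao inequality (Wolfowitz 1947) allows random lengths and unbounded outputs, but its bound does not grow as $b\to0$. We know of no earlier lower bound that accounts for the logarithms of Asi et al.

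We prove the following results for Lipschitz, $\ell$-smooth losses and $\lambda\ge2\ell$.

1. A binary tree of geometric inner loops achieves a dimension-free cost given by an explicit integral of the Hessian's modulus of continuity (Theorem 3.4).
2. In the worst case, no inner loop improves on this cost by more than a constant factor, even with unlimited computation on the examples it reads (Theorem 4.3). The hard loss has a slope that alternates across the scales of a Cantor set.
3. With the other parameters fixed, bounded steps with bias $b$ cost $\Theta(\min\{1/b,\sqrt n\})$ reads (Theorem 4.4). This answers the question of Asi et al. negatively.

**Outline.** Section 2 gives the conditions and the cost model. Section 3 builds the new inner loop. Section 4 presents the lower bounds and their consequences for LRSGD. Complete proofs are in the supplemental material after the references.

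## 2 Preliminaries

Let $S=(z_1,\dots,z_n)$ be a training set and $F_S(x)=\frac1n\sum_i f(x;z_i)$ its empirical risk on $\mathbb R^d$.

**Condition 2.1 (C2.1).** Each $f(\cdot;z)$ is twice differentiable and $G$-Lipschitz, and has an $\ell$-Lipschitz gradient.

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,2\ell]$ for which $\omega(t)/t$ is nonincreasing.

**Condition 2.2 (C2.2: $\omega$-regular).** For all $x$, $z$ and $h\ne0$,
$$\|\nabla f(x+h;z)+\nabla f(x-h;z)-2\nabla f(x;z)\|\le\|h\|\,\omega(\|h\|).$$

C2.2 holds when the Hessian has modulus of continuity $\omega$. Our hard losses have this stronger property, so all results hold under either definition. For $\omega\equiv2\ell$, C2.2 follows from C2.1. We call this the *basic class*.

**The exact step.** Given the current iterate $w$ and a penalty $\lambda$, a round of LRSGD aims at
$$P_S=\arg\min_x\ F_S(x)+\tfrac\lambda2\|x-w\|^2 .$$
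We assume $\lambda\ge2\ell$ throughout, as in Lemma 4.6 of Zhang et al. (2020). The *residual* $R(x)=x-w+\nabla F_S(x)/\lambda$ vanishes at $P_S$. Hence $\|P_S-w\|\le G/\lambda$ and
$$\tfrac12\|x-P_S\|\le\|R(x)\|\le\tfrac32\|x-P_S\|.\tag{1}$$

**Definition 2.3 (Inner loop).** An inner loop is a randomized procedure that knows $f,w,\lambda,n$, reads entries of $S$ adaptively, and returns a point $X$. Its *cost* is the supremum over $S$ of the expected number of distinct entries read. It is *$(b,s,q)$-accurate* if, for every $S$,
$$\|\mathbb EX-P_S\|\le b\qquad\text{and}\qquad\|X-P_S\|_{L^q}\le s .$$
We write $N_q(b,s)$ for the infimum cost of such a procedure, in the worst case over dimensions and over losses satisfying C2.1 and C2.2.

A stochastic gradient evaluation reads at most one new example. Lower bounds on cost therefore also apply to gradient evaluations.

**The cost formula.** Let $r_b$ solve $r_b\,\omega(r_b)=\lambda b$, with $r_b=0$ when $b=0$. For $1<q<\infty$, put $q'=q/(q-1)$ and
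$$r_*=\max\Big\{r_b,\frac{G}{\lambda\sqrt n}\Big\},\qquad I=\frac1\lambda\int_{\min\{r_*,s\}}^{s}\omega(t)\Big(\frac st\Big)^{1-2/q}\frac{dt}t,$$
$$\mathcal N=\frac{G^2}{\lambda^2s^2}\,(1+I)^{q'}.\tag{2}$$
We study errors in the range
$$\frac{G}{\lambda\sqrt n}\le s\le\frac{G}{32\lambda}.\tag{3}$$
This is the nontrivial range up to constants. Returning $w$ has error at most $G/\lambda$, and at the left endpoint $\mathcal N$ already equals $n$.

**Standard units.** Replacing $f(x;z)$ by $\lambda G^{-2}f(w+Gx/\lambda;z)$ gives $w=0$, $G=\lambda=1$, $\ell\le1/2$ and $\omega\le1$. This leaves (2) unchanged.

## 3 Bias and Cost of Geometric Inner Loops

We first isolate what geometric stopping achieves. We then use it to build an inner loop of cost $O(\mathcal N)$.

### An Unbiased Residual

**Algorithm 1** GEO$(v,\theta)$

> Draw $M\ge0$ with $\Pr(M=k)=\gamma(1-\gamma)^k$, where $\gamma=\theta^2/(1+\theta^2)$. Set $y^0=0$.
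>
> For $k=0,\dots,M-1$, draw $z$ uniformly from $S$ and set $y^{k+1}=y^k-\theta\big((1-\theta)y^k+v(y^k;z)\big)$.
>
> Return $y^M$.

For $v(y;z)=\nabla f(w+y;z)/\lambda$, this is a round of LRSGD-R with retuned parameters. The identity in the next lemma is the geometric stopping device of Lei and Jordan (2017).

**Lemma 3.1 (One geometric loop).** *Suppose each $v(\cdot;z)$ is $\frac12$-Lipschitz, $\|v(0;z)\|\le a$, and $0<\theta\le1/4$. Let $\bar v$ be the average of $v$ over $S$. Then $\mathbb EM=\theta^{-2}$, and the output $y$ and the vector $\xi=y+\bar v(y)$ satisfy*
$$\mathbb E\xi=0,\qquad\|y\|\le4a,\qquad\|\xi\|\le7a,\qquad\|\xi\|_{L^2}\le17\sqrt\theta\,a .$$

**Remark 3.2.** A constant expected number of gradients thus gives $\mathbb ER(X)=0$ exactly. When $R$ is nonlinear, this does not imply $\mathbb EX=P_S$.

### A New Inner Loop

Averaging two outputs reduces their spread but breaks the identity $\mathbb ER(X)=0$. We restore it with another geometric loop. That loop differences gradients on a common example, as in SVRG (Johnson and Zhang 2013).

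**Algorithm 2** TREE$(j)$, with $\theta_j=2^{-j/4}/4$

> If $j=0$, return $X_0=w+\mathrm{GEO}(v,\theta_0)$ for $v(y;z)=\nabla f(w+y;z)/\lambda$.
>
> Otherwise, obtain points $U,U'$ from two independent calls to TREE$(j-1)$, and let $\bar U=(U+U')/2$.
>
> Set $v(y;z)=\frac1\lambda\big[\nabla f(\bar U+y;z)-\frac12\nabla f(U;z)-\frac12\nabla f(U';z)\big]$.
>
> Return the correction $\Delta_j=\mathrm{GEO}(v,\theta_j)$ and the point $X_j=\bar U+\Delta_j$.

**Lemma 3.3 (Size of the corrections).** *Assume C2.1 and C2.2 in standard units, and let $\rho_j=2^{-j/2}$. TREE$(j)$ uses $O(2^j)$ gradients in expectation, and $\mathbb ER(X_j)=0$. For every $p\ge2$,*
$$\|X_j-P_S\|_{L^p}\le C_p\,\rho_j\quad(j\ge0),\qquad\|\Delta_j\|_{L^p}\le C_p\,\rho_j\,\omega(\rho_j)\quad(j\ge1).$$

Since $\mathbb E\Delta_j=\mathbb EX_j-\mathbb EX_{j-1}$, the corrections telescope. Computing each one with a suitable probability gives the upper bound.

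**Theorem 3.4 (Upper bound).** *Assume C2.1, C2.2, $\lambda\ge2\ell$, $1<q<\infty$, $b\ge0$ and (3). There is a $(b,s,q)$-accurate inner loop of cost $O_q(\mathcal N)$.*

*For the basic class, it can be implemented with $O_q(\mathcal N)$ expected gradient evaluations. For general $\omega$, the same holds with $r_b$ in place of $r_*$ in (2), provided the integral is finite.*

**Remark 3.5.** The procedure chooses its indices symmetrically and without looking at the data. It therefore reads a given example with probability $O_q(\mathcal N/n)$. Two coupled runs on twin datasets agree until they read the differing example (Hardt, Recht, and Singer 2016). If $|f|\le B$, then $T$ such rounds are $O_q(BT\mathcal N/n)$-uniformly stable.

## 4 Bias and Cost of Arbitrary Inner Loops

We now show that the tree is optimal. The idea is to make the exact step respond to a shift in the data with a slope that depends on the size of the shift. An inner loop must pay separately at each scale where this slope changes.

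### A Hard Convex Loss

Work in standard units. Fix $J\ge1$ and $0<r_1\le1/8$. For $j\le J$ and $\epsilon\in\{\pm1\}^J$, define
$$r_j=4^{1-j}r_1,\qquad c_j=\frac{\omega(r_1)}4+(-1)^j\frac{\omega(r_j)}{64},\qquad u_j=2(1+c_j)r_j,$$
$$x(\epsilon)=\sum_j\epsilon_jr_j,\qquad u(\epsilon)=\sum_j\epsilon_ju_j .$$
Note that $0\le c_j\le1/2$, $2r_j\le u_j\le3r_j$ and $|u(\epsilon)|\le1/2$.

**Lemma 4.1 (Cantor loss).** *There is a convex $C^2$ function $\phi:\mathbb R\to\mathbb R$ such that $\phi''$ has modulus of continuity $\omega$, the loss*
$$f(x;z)=\phi(x)-zx/2,\qquad z\in\{\pm1\},$$
*satisfies C2.1 and C2.2, and $\phi'(x(\epsilon))=\sum_jc_j\epsilon_jr_j$ for every $\epsilon$.*

Draw $\epsilon$ uniformly, and then draw the entries of $S$ independently with mean $u(\epsilon)$. The next lemma controls all scales with a single random variable, which lets their costs add.

**Lemma 4.2 (Cost of every scale).** *For this loss, consider an inner loop with cost at most $N$ and bias at most $b$ on every $S$. In the experiment above, there is a random variable $K\ge0$ with $\mathbb EK^2\le5N$ such that*
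$$r_j\,\omega(r_j)\le18000\;\mathbb E\big[\,|X|\min\{1,r_j^2K^2\}\big]\tag{4}$$
*for every $j<J$ with $r_j\ge3000\,r_*$.*

### Matching Lower Bounds

**Theorem 4.3 (Optimal cost).** *For every modulus $\omega$, $\lambda\ge2\ell$, $1<q<\infty$, $b\ge0$ and $s$ satisfying (3),*
$$N_q(b,s)=\Theta_q(\mathcal N).$$
*The lower bound holds for convex losses in dimension one.*

The next theorem treats errors that are bounded almost surely.

**Theorem 4.4 (Bounded steps).** *Let $\lambda\ge2\ell$, $s\ge G/\lambda$ and $r_*\le G/(24000\lambda)$. Then, already for convex losses in dimension one,*
$$N_\infty(b,s)=\Omega\Big(\frac{G^2\,\omega(r_*)}{\lambda^3\,s\,r_*}\Big).$$
*For the basic class, fix $G,\ell,\lambda$ and $s\ge4G/\lambda$, and let $\beta=\max\{b,n^{-1/2}\}\to0$. Then $N_\infty(b,s)=\Theta(1/\beta)$.*

Evaluating the integral in (2) gives Table 1 and the next corollary.

Table 1: Optimal cost for the basic class as $\beta\to0$. The parameters $G,\ell,\lambda,s$ are fixed in the ranges of Theorems 4.3 and 4.4.

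| Error controlled in | Bias $b$ | Exactly unbiased |
|---|---|---|
| $L^q$, $1<q<2$ | $\Theta(1)$ | $\Theta(1)$ |
| $L^2$ | $\Theta(\log^2(1/\beta))$ | $\Theta(\log^2n)$ |
| $L^q$, $2<q<\infty$ | $\Theta(\beta^{-(q-2)/(q-1)})$ | $\Theta(n^{(q-2)/(2q-2)})$ |
| $L^\infty$ | $\Theta(1/\beta)$ | $\Theta(\sqrt n)$ |

**Corollary 4.5 (Dini criterion).** *Fix $G,\ell,\omega$, $\lambda\ge2\ell$ and $0<s\le G/(32\lambda)$. Then $N_2(0,s)$ stays bounded as $n\to\infty$ if and only if $\int_0^s\omega(t)\,dt/t<\infty$.*

Uniform continuity of the Hessian is therefore not enough. For $\omega(t)=\ell/\log(e+1/t)$, the cost is $\Theta((\log\log n)^2)$.

**How far can LRSGD-C be improved?** For the basic class, Theorem 4.3 reads
$$N_2(b,s)=\Theta\bigg(\frac{G^2}{\lambda^2s^2}\Big(1+\frac\ell\lambda\log_+\frac s{r_*}\Big)^2\bigg),\qquad r_*=\max\Big\{\frac{\lambda b}{2\ell},\frac G{\lambda\sqrt n}\Big\}.$$
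LRSGD-C is based on the rate $s=O(G/(\lambda\sqrt M))$ of strongly convex SGD with $M$ samples (Rakhlin, Shamir, and Sridharan 2012). Suppose $\lambda=O(\ell)$ and $1\ll M\ll n$. Then every inner loop of cost $M$ that attains this rate has worst-case bias $\Omega(s)$. Reducing the bias by more than a constant factor requires giving up the rate.

A strong penalty changes the picture. When $\lambda\ge\ell\log n$, exact unbiasedness costs only a constant factor. The schedule $\lambda_t=ct\ell$ of Zhang et al. enters this regime after $O(\log n)$ rounds, for fixed $c$.

**Remark 4.6 (Stochastic gradient oracles).** An estimator that uses only stochastic gradients can be run by sampling from $S$ with replacement, for any $n$. Take $\ell=\lambda/2$ and let $n\to\infty$. Suppose the estimator has small bias $b$, variance at most $V$ and expected query count at most $N$. Averaging $O(1+\lambda^2V/G^2)$ copies brings its error into the range (3), so
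$$N\Big(1+\frac{\lambda^2V}{G^2}\Big)=\Omega\Big(\log^2\frac G{\lambda b}\Big).$$
The product of the two logarithms in Asi et al. (2021) is thus optimal. For fixed $G$ and $\lambda$, Theorem 4.4 shows that an almost sure error bound $s\ge G/\lambda$ forces $Ns=\Omega(1/b)$. Hence $N$ and $s$ cannot both be polylogarithmic in $1/b$.

**Remark 4.7 (Bounded losses).** Zhang et al. also assume $|f|\le B$. Our lower bounds use the loss only within distance $G/\lambda$ of $w$. In the basic class, its slope can be brought to zero outside that interval, at the price of global convexity. The bounds then hold with $B=O(G^2/\ell)$.

## 5 Conclusion

We have determined the worst-case number of examples needed for one locally regularized step of given bias and $L^q$ error, when $\lambda\ge2\ell$. Geometric stopping makes the residual unbiased at constant cost. Making the step unbiased has a price at every scale on which the curvature varies, and a tree of geometric loops pays that price up to constants. These are bounds on the inner loop. They do not give lower bounds on the generalization gap of a full training run.

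## Supplemental Material

All proofs use standard units. Constants $C_p,C_q$ depend only on their subscript and may change between lines.

### A Tools

We use two published inequalities.

- **Burkholder (1988), followed by Minkowski's inequality.** Martingale differences $D_i$ in a Hilbert space satisfy $\|\sum_iD_i\|_{L^p}^2\le(p-1)^2\sum_i\|D_i\|_{L^p}^2$ for $p\ge2$.
- **Rosenthal (1970).** Independent nonnegative variables $Y_i$ satisfy $\mathbb E(\sum_iY_i)^q\le C_q\big[\sum_i\mathbb EY_i^q+(\sum_i\mathbb EY_i)^q\big]$ for $q\ge1$.

The two monotonicity properties of a modulus give, for all $t,r>0$,
$$t\,\omega(t)\le\omega(r)\,(t+t^2/r).\tag{5}$$

Let $g(t)=\omega(t)(s/t)^{1-2/q}$. Then $g(s)\le1$ and $g(t)/g(t')\le\max\{t/t',t'/t\}^2$. Consider a geometric grid $(t_j)$ of constant ratio whose endpoints are within constant factors of $s$ and $\min\{r_*,s\}$. Comparing each term with the integral over its grid cell gives
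$$1+\sum_jg(t_j)=\Theta(1+I).\tag{6}$$
There are boundedly many unmatched cells at either end, and each is comparable to a matched cell or to $g(s)$.

### B Proofs for Section 3

**Proof of Lemma 3.1.** We have $\mathbb EM=(1-\gamma)/\gamma=\theta^{-2}$. Each update map has Lipschitz constant at most
$$1-\theta(1-\theta)+\theta/2\le1-\theta/4,$$
and moves the origin by at most $\theta a$. It therefore preserves the ball of radius $4a$. On that ball $\|v\|\le3a$, so $\|\xi\|\le7a$.

The law of $M$ gives $\mathbb Ey^M=\gamma y^0+(1-\gamma)\mathbb Ey^{M+1}$. Since $y^0=0$,
$$\theta^2\,\mathbb Ey^M=\mathbb E[y^{M+1}-y^M]=-\theta\,\mathbb E\big[(1-\theta)y^M+\bar v(y^M)\big].$$
Rearranging gives $\mathbb E\xi=0$.

Let $y^*$ be the fixed point of the averaged update, so $\|y^*\|\le4a$. The update noise has conditional mean zero and second moment at most $9\theta^2a^2$. Hence
$$\mathbb E\|y^k-y^*\|^2\le16a^2(1-\theta/4)^k+36\theta a^2 .$$
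Also $\mathbb E(1-\theta/4)^M\le4\gamma/\theta\le4\theta$, so $\|y^M-y^*\|_{L^2}\le10\sqrt\theta\,a$. The map $y\mapsto y+\bar v(y)$ is $\frac32$-Lipschitz and equals $\theta y^*$ at $y^*$. Thus $\|\xi\|_{L^2}\le(15\sqrt\theta+4\theta)a\le17\sqrt\theta\,a$. ∎

**Proof of Lemma 3.3.** The tree has $2^{j-i}$ nodes of height $i$. Each uses at most $3\theta_i^{-2}=48\cdot2^{i/2}$ gradients in expectation. The total is $O(2^j)$.

At a leaf, Lemma 3.1 applies with $a=1$ and $\xi=R(X_0)$. At an internal node, condition on $U,U'$ and put $h=(U-U')/2$. By C2.2, the lemma applies with
$$a=\tfrac12\|h\|\,\omega(\|h\|)\le\tfrac12\|h\|,\qquad\xi=R(X_i)-\tfrac12R(U)-\tfrac12R(U'),$$
where $a=0$ if $h=0$.

In the order of computation, the vectors $\xi$ are martingale differences. Their sum, with weight $2^{i-j}$ at height $i$, is $R(X_j)$. In particular $\mathbb ER(X_j)=0$.

By (1), $\|h\|\le\|R(U)\|+\|R(U')\|$. The conditional $p$-th moment of $\xi$ is at most $(7a)^{p-2}\cdot289\,\theta_ia^2$. So a node of height $i\ge1$ has
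$$\|\xi\|_{L^p}\le C_p\,\theta_i^{1/p}\,\|R(X_{i-1})\|_{L^p}.$$
Set $V_j=2^j\|R(X_j)\|_{L^p}^2$. Burkholder's inequality gives
$$V_j\le C_p\Big(1+\sum_{i=1}^j\theta_i^{2/p}V_{i-1}\Big).$$
Since $\sum_i\theta_i^{2/p}<\infty$, the discrete Gronwall inequality bounds $V_j$ uniformly in $j$. With (1), this proves the bound on $X_j-P_S$.

Finally, Lemma 3.1 and (5) give
$$\|\Delta_j\|\le2\|h\|\,\omega(\|h\|)\le2\omega(\rho_j)\big(\|h\|+\|h\|^2/\rho_j\big).$$
The bound just proved, with exponent $2p$, gives $\|h\|_{L^{2p}}\le C_p\rho_j$. The bound on $\Delta_j$ follows. ∎

**Proof of Theorem 3.4.** Write $d_j=\rho_j\omega(\rho_j)$, so that $d_j/2\le d_{j+1}\le d_j/\sqrt2$. By Lemma 3.3, $\mathbb EX_j\to P_S$ and
$$\|P_S-\mathbb EX_j\|\le\sum_{i>j}\mathbb E\|\Delta_i\|\le Cd_j.\tag{7}$$

Let $\kappa\in(0,1)$ be a sufficiently small constant depending on $q$. Let $j_0$ be the least index with $\rho_{j_0}\le\kappa s$, and put $\sigma=\rho_{j_0}$. Let $j_1\ge j_0$ be the least index with $\rho_{j_1}\le\kappa r_*$. For $j_0<j\le j_1+1$, define
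$$g_j=\omega(\rho_j)\Big(\frac\sigma{\rho_j}\Big)^{1-2/q},\qquad A=\sum_jg_j,\qquad p_j=\min\Big\{1,\ A^{1/(q-1)}g_j\frac{\rho_j^2}{\sigma^2}\Big\}.$$
The inner loop returns
$$X=X_{j_0}+\sum_{j=j_0+1}^{j_1+1}\frac{B_j}{p_j}\Delta_j,\qquad B_j\sim\mathrm{Bernoulli}(p_j).$$
All trees and coins are independent, and $\Delta_j$ is computed only if $B_j=1$.

If $r_*>r_b$, we replace the last correction $\Delta_{j_1+1}$ by the deterministic vector $P_S-\mathbb EX_{j_1}$. It can be computed after reading all $n\le2^{j_1}$ examples. By (7), its norm is $O(d_{j_1+1})$.

*Bias.* With the replacement, the expectations telescope to $P_S$. Without it, $r_*=r_b$, and (7) bounds the bias by $C\kappa\,r_b\omega(r_b)\le b$.

*Error.* If $p_j<1$, substitution gives $d_j^qp_j^{1-q}=\sigma^qg_j/A$. These terms sum to at most $\sigma^q$. The terms with $p_j=1$ contribute $O_q(\sigma^q)$, because $\sum_{j>j_0}d_j=O(\sigma)$. Rosenthal's inequality for $Y_j=B_j\|\Delta_j\|/p_j$, together with Lemma 3.3, gives $\|X-P_S\|_{L^q}\le C_q\sigma$. This constant does not depend on $\kappa$, so the error is at most $s$ for small $\kappa$.

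*Cost.* The expected cost is
$$O\Big(2^{j_0}+\sum_jp_j2^j\Big)=O\big(\sigma^{-2}(1+A^{q'})\big),$$
which is $O_q(\mathcal N)$ by (6).

*Gradient evaluations.* Only the replaced correction uses more than gradients. Running the construction with $r_b$ in place of $r_*$ avoids it. If $b=0$ and the integral converges, take $j_1=\infty$. Then $\sum_jp_j2^j<\infty$, so finitely many corrections are computed almost surely, and the same estimates apply.

For the basic class, we can instead estimate the replaced correction from gradients. Let $y_0$ be a fresh copy of $X_{j_1}$, and set $y_{k+1}=y_k-R(y_k)=-\nabla F_S(y_k)$. Then $\mathbb Ey_1=\mathbb EX_{j_1}$, $y_k\to P_S$, and
$$\|y_{k+1}-y_k\|\le\ell\,2^{1-k}\|R(y_0)\|\qquad(k\ge1).$$
Choose $k\ge1$ with probability $2^{-k}$ and use $2^k(y_{k+1}-y_k)$. Its mean is $P_S-\mathbb EX_{j_1}$. Its $L^q$ norm is $O_q(\ell\rho_{j_1})=O_q(d_{j_1+1})$, and it uses $O(2^{j_1}+n)=O(2^{j_1})$ gradients in expectation. These are the only properties used above. ∎

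### C Proofs for Section 4

**Proof of Lemma 4.1.** Let $\chi$ be the even $C^1$ function that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $[-1,1]$, and has a symmetric tent as $-\chi'$ on $[\frac12,1]$. Then $|\chi'|\le4$ and $\chi'$ is $16$-Lipschitz.

Let $k$ equal $\omega(r_1)/4$ on $[-2r_1,2r_1]$, vanish outside $[-3r_1,3r_1]$, and be linear in between. Define $\phi$, up to a constant, by
$$\phi'(x)=\int_0^xk(t)\,dt+\frac1{64}\sum_{j=1}^J(-1)^jr_j\omega(r_j)\sum_{\epsilon\in\{\pm1\}^j}\epsilon_j\,\chi\Big(\frac{x-\sum_{i\le j}\epsilon_ir_i}{r_j}\Big).$$

The supports of the two bumps at level one tile $[-2r_1,2r_1]$. The supports of the two children of any bump tile its plateau. The point $x(\epsilon)$ is within $r_j/3$ of the center of its level-$j$ ancestor. So that bump equals $1$ there, and the other bumps of level $j$ vanish. This proves the formula for $\phi'(x(\epsilon))$.

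Write $\phi''=k+m$. By the tiling, the intervals on which the bumps are nonconstant have disjoint interiors, across all levels. Consequently $|m|\le\omega(r_1)/16$. The support of $m$ lies in $[-2r_1,2r_1]$, so
$$0\le\phi''\le\tfrac5{16}\,\omega(r_1)\le\ell .$$
Also $|\phi'|\le\frac34r_1+\frac1{48}r_1\le\frac12$, so each loss is $1$-Lipschitz.

If $x\ne y$ lie in the same such interval, of level $j$, then
$$|m(x)-m(y)|\le\frac{\omega(r_j)}{4r_j}\,|x-y|\le\frac14\,\omega(|x-y|).$$
The function $m$ vanishes at the endpoints of these intervals and outside them. Hence it has modulus $\omega/2$ on all of $\mathbb R$. Similarly, $k$ has modulus $\omega/4$. Thus $\phi''$ has modulus $\omega$, which implies C2.2. ∎

**Proof of Lemma 4.2.** Put $a_j=\mathbb E[X\epsilon_j]/u_j$. We bound $|a_j-a_{j+1}|$ from below using the bias, and from above using the cost.

*Step 1: small bias forces the slopes to alternate.* Let $\Pi(u)$ solve $x+\phi'(x)=u/2$. Then $P_S=\Pi(\bar z)$, where $\bar z$ is the sample mean, and $\Pi(u(\epsilon))=x(\epsilon)$ by Lemma 4.1. Since
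$$\Pi'(u)=\frac1{2\,(1+\phi''(\Pi(u)))},$$
the map $\Pi$ is $\frac12$-Lipschitz and $\Pi'$ has modulus $\omega/2$.

Let $\nu=n^{-1/2}$ and $D=|\bar z-u(\epsilon)|$. Given $\epsilon$, the variable $\bar z$ has mean $u(\epsilon)$ and variance at most $\nu^2$. Taylor's formula and (5) give
$$\big|\mathbb E[P_S\mid\epsilon]-x(\epsilon)\big|\le\tfrac12\,\mathbb E[D\,\omega(D)\mid\epsilon]\le\nu\,\omega(\nu).\tag{8}$$
Both $b$ and $\nu\omega(\nu)$ are at most $r_*\omega(r_*)$. Since $\mathbb E[x(\epsilon)\epsilon_j]=r_j$ and $u_j\ge2r_j$,
$$\Big|a_j-\frac1{2(1+c_j)}\Big|\le\frac{r_*\,\omega(r_*)}{r_j}.$$
We have $|c_j-c_{j+1}|\ge\omega(r_j)/64$ and $c_j,c_{j+1}\le1/2$. For $r_j\ge3000\,r_*$, it follows that
$$|a_j-a_{j+1}|\ge\frac{\omega(r_j)}{288}-\frac{5\,r_*\,\omega(r_*)}{r_j}\ge\frac{\omega(r_j)}{600}.\tag{9}$$

*Step 2: a short run sees the same slope at both scales.* Let $\tau\le n$ be the number of entries read, and let $y_1,\dots,y_\tau$ be their values in order of reading. Given $\epsilon$, the internal randomness and the past, each new value is a sign with mean $u(\epsilon)$. Define
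$$L(v)=\sum_{i\le\tau}\log(1+vy_i),\qquad Z=L'(u(\epsilon)),\qquad K=|Z|+\sqrt\tau .$$
The summands of $Z$ have conditional mean zero and variance $1/(1-u(\epsilon)^2)\le4/3$. Optional stopping gives $\mathbb EZ^2\le\frac43N$, and so $\mathbb EK^2\le5N$.

As in Assouad's (1983) method, we consider one sign at a time. Let $t_j$ be the conditional mean of $\epsilon_j$ given the other signs, the internal randomness and the values read. These determine $X$, so $a_j=\mathbb E[Xt_j]/u_j$.

Let $v_\pm$ be the values of $u(\epsilon)$ with $\epsilon_j$ set to $\pm1$. Bayes' rule and the mean value theorem give
$$t_j=\tanh\frac{L(v_+)-L(v_-)}2=\tanh\big(u_jL'(\zeta)\big)$$
for some $\zeta\in[v_-,v_+]$. On $[-\frac12,\frac12]$ we have $|L''|\le4\tau$, so $|L'(\zeta)-Z|\le8u_j\tau$. The function $\tanh$ is $1$-Lipschitz and satisfies $|\tanh y-y|\le y^2$. Therefore, pointwise,
$$|t_j|\le1,\qquad|t_j-u_jZ|\le8u_j^2K^2.\tag{10}$$

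When two scales are compared, $Z$ cancels:
$$\Big|\frac{t_j}{u_j}-\frac{t_{j+1}}{u_{j+1}}\Big|\le\min\Big\{\frac1{u_j}+\frac1{u_{j+1}},\ 8(u_j+u_{j+1})K^2\Big\}\le\frac{30}{r_j}\min\{1,r_j^2K^2\}.$$
Multiply by $|X|$, take expectations and use (9) to obtain (4). ∎

**Proof of Theorem 4.3.** Theorem 3.4 gives the upper bound. For the lower bound, suppose that each Cantor loss admits a $(b,s,q)$-accurate inner loop of cost at most $N$.

We will use $r_1\le4s$. Since $|P_S|\le|x(\epsilon)|+D/2$ and $\|D\|_{L^q}\le C_q\nu\le C_qs$, we then have
$$\|X\|_{L^q}\le C_q\,s.\tag{11}$$

*One scale.* Take $J=1$ and $r_1=4s\le1/8$. The error bound implies that the bias is at most $s$. With (8), this gives
$$\mathbb E[Xt_1]=\mathbb E[X\epsilon_1]\ge4s-s-\nu\ge2s .$$
By (10), $|t_1|\le9W$, where $W=\min\{1,12sK\}$. Hölder's inequality and (11) give $\|W\|_{L^{q'}}=\Omega_q(1)$. Since $0\le W\le1$, also $\mathbb EW^2=\Omega_q(1)$. As $\mathbb EW^2\le720\,s^2N$,
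$$s^2N=\Omega_q(1).\tag{12}$$
If $s<3000\,r_*$, then $I=O(1)$ and the proof is complete.

*All scales.* Otherwise, take $r_1=s$, and let $J$ be the first index with $r_J<3000\,r_*$. Since $0<2/q'<2$, summing geometric series on the two sides of $r_j=1/K$ gives the pointwise bound
$$\sum_jr_j^{-2/q'}\min\{1,r_j^2K^2\}\le C_q\,K^{2/q'} .$$
Multiply (4) by $r_j^{-2/q'}$ and sum over $j<J$. Hölder's inequality and (11) yield
$$\sum_{j<J}r_j^{1-2/q'}\omega(r_j)\le C_q\,\mathbb E\big[|X|K^{2/q'}\big]\le C_q\,s\,N^{1/q'} .$$
Because $2/q'-1=1-2/q$, this says that
$$\sum_{j<J}g(r_j)\le C_q\,(s^2N)^{1/q'}.$$
Combining it with (12) and (6) gives $1+I\le C_q(s^2N)^{1/q'}$. This is the claimed bound. ∎

**Proof of Theorem 4.4.** For the lower bound, take $J=2$ and $r_1=3000\,r_*\le1/8$. Since $|P_S|\le1\le s$, we have $|X|\le2s$ almost surely. Inequality (4) with $j=1$ gives
$$r_1\,\omega(r_1)\le18000\cdot2s\cdot r_1^2\cdot5N .$$
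Hence $N=\Omega(\omega(r_*)/(sr_*))$. For the basic class with fixed parameters, $r_*=\Theta(\beta)$, so this is $\Omega(1/\beta)$.

For the upper bound, note that passing to standard units changes $\beta$ only by a fixed factor. Apply Theorem 3.4 with $q=4$, bias $\beta/2$ and error $s_0=(\beta/2)^{1/4}$. Condition (3) holds for small $\beta$, and the cost is
$$O\big(s_0^{-2}(s_0/\beta)^{2/3}\big)=O(1/\beta).$$

Project the output onto the ball of radius $2$ about the origin. Since $\|P_S\|\le1$, this moves it by at most
$$(\|X-P_S\|-1)_+\le\|X-P_S\|^4,$$
whose expectation is at most $\beta/2$. The projected output has error at most $3$, and its bias vector $e_S$ has norm at most $\beta$. This suffices when $b=\beta$.

Otherwise $\beta=n^{-1/2}$. Independently, with probability $\beta$, read all of $S$, compute $e_S$, and subtract $e_S/\beta$ from the output. The result is exactly unbiased and has error at most $4$. The added cost is $\beta n=1/\beta$. ∎
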